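\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,times,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\Box$\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\hfill $\Box$\medskip}
\newcommand{\one}{\mathbf{1}}

\title{Top-down couplings of colourings on trees.\\ How deep must the steps be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two random $k$-colourings of a $d$-ary tree, $k\geq 3$, whose roots have different
colours. Under non-reconstruction they can be coupled so that the probability of
{\em failure}, i.e.\ of a disagreement at the leaves, vanishes as the height grows.
Efthymiou claimed that for $k>3d/\ln d$ this is achieved by a coupling which treats two
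levels at a time, and asked whether local couplings reach the threshold $d/\ln d$.

We study all couplings that proceed from the root downwards and, in each step, colour the
same vertices in both processes. The steps may be adaptive and arbitrarily wide. Only their
depth is restricted. Let $m=d/(k-1)$ and $\theta=d/(k-1)^2$.
\begin{itemize}
\item With steps of bounded depth, the failure probability can vanish if and only if
$k\geq d+1$. In particular, the claim above is incorrect.
\item Assume $k\leq d$, $\theta<1$ and non-reconstruction. Allow depth $\alpha j-g(j)$ below
level $j$, where $\alpha=\ln m/\ln(1/\theta)$ and $g\geq 0$ is non-decreasing. Then the failure
probability can vanish if and only if $\sum_j\theta^{g(j)}/j=\infty$.
\item Under the same assumptions, the least limiting failure probability with steps of depth
$\ell$ is $\gamma^{\ell+o(\ell)}$, where $\gamma=\min_{j\in\mathbb N}m^jd^{-(1-2^{-j})}$.
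\item For fixed $C>1$ and $\ell\geq 2$, with $k=\lceil Cd/\ln d\rceil$ and $d\to\infty$, this
probability is $d^{-(\ell-1-1/C)+o(1)}$.
\end{itemize}
\end{abstract}

\section{Introduction}

In a broadcasting model a value is placed at the root of a tree and passed down the edges
through independent noisy channels. Such models describe Gibbs measures on trees, the
evolution of genetic characters, and the local structure of random constraint satisfaction
problems. The {\em reconstruction problem} asks whether distant leaves retain information about
the root. For $k$-colourings of the $d$-ary tree the answer changes at $k\sim d/\ln d$
\cite{MP,Sem,Sly09,BVVW}.

Non-reconstruction guarantees that two processes with different root colours can be coupled to
agree at the leaves, but it says nothing on what the coupling looks like. Efthymiou \cite{Eft}
asked for a {\em local} one: as soon as the first process has coloured a small set of vertices,
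the colours of the second process on that set should be known. The obvious vertex-by-vertex
coupling does this for $k\geq d+1$. The main result stated in \cite{Eft} is that a coupling which
treats two levels at a time works for $k\geq(3+\epsilon)d/\ln d$. Whether locality can be kept
down to $d/\ln d$ is left open there.

In this work we determine how far this method goes. No top-down coupling of bounded depth works
for any $k\leq d$, so the result stated in \cite{Eft} does not hold. The real question is then
quantitative, and we answer it in the non-reconstruction regime strictly below the
Kesten--Stigum bound. We find how fast the depth has to grow for the failure probability to
vanish, and how small this probability can be made when the depth is fixed.

\subsection{The model and local couplings}

Let $d\geq2$ and $k\geq3$. Let $T$ be the complete $d$-ary tree of height $h$ with root $r$. We
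write $|u|$ for the level of the vertex $u$ and $L_j$ for the set of vertices at level $j$. In
the {\em broadcasting process} each vertex other than $r$ independently picks a uniformly random
colour in $[k]=\{1,\ldots,k\}$ different from that of its parent. Let $\mu_a$ be the resulting
distribution when $r$ has colour $a$. We have {\em non-reconstruction} if the total variation
distance $\|\mu_a-\mu_b\|_{L_h}$ between the colourings of the leaves tends to zero as
$h\to\infty$. Throughout,
\[
\lambda=\frac1{k-1},\qquad m=d\lambda,\qquad \theta=d\lambda^2 .
\]
Fix colours $c\neq q$. We couple $X\sim\mu_c$ with $Y\sim\mu_q$. A vertex $u$ is
{\em disagreeing} if $X(u)\neq Y(u)$, and $W_j$ is the number of disagreeing vertices in $L_j$.

\begin{definition}\label{def:local}
Let $\ell:\{0,1,\ldots\}\to\{1,2,\ldots\}$. An {\em $\ell$-local coupling} maintains a subtree
$S\ni r$ on which $X$ and $Y$ are known. It starts with $S=\{r\}$ and repeats the following
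{\em step} until $S=T$.
\begin{enumerate}
\item Choose a subtree $S'\supsetneq S$ such that every $x\in S'\setminus S$ is within distance
$\ell(|u|)$ of its closest ancestor $u\in S$. The choice may depend on the whole history and on
extra randomness.
\item Colour $S'\setminus S$ in both processes and replace $S$ by $S'$. The joint distribution is
arbitrary, provided that, conditional on the history and on $S'$, each of the two processes
follows the broadcasting rule.
\end{enumerate}
We let $p_h(\ell)$ be the infimum of $\Pr[W_h>0]$ over all $\ell$-local couplings on the tree of
height $h$, and $p(\ell)=\lim_{h\to\infty}p_h(\ell)$. An integer $\ell$ stands for the constant
function.
\end{definition}

\noindent
The limit exists because $p_h(\ell)$ is non-increasing in $h$: one can append a step that colours
the children of agreeing vertices identically.

\begin{remark}\em
A top-down coupling that colours at most $s$ vertices per step is $s$-local. The definition allows
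much more, since a step may correlate all the subtrees of a level, and different parts of $T$ may
advance at different speeds. It does not cover couplings that abandon the top-down order, or that
read colours of one process without fixing the other process on the same vertices. We claim
nothing about those.
\end{remark}

\begin{theorem}\label{thm:bounded}
For all $d\geq2$, $k\geq3$ and every integer $\ell\geq1$, we have $p(\ell)=0$ if and only if
$k\geq d+1$.
\end{theorem}

\begin{remark}\label{rem:error}\em
The procedure in \cite{Eft} is a $2$-local coupling, provided that its steps have the marginals
asserted there. So it fails with probability bounded away from zero as $h$ grows. Proposition~1 of
\cite{Eft}, by which $E[W_j]$ decays, already contradicts Lemma~\ref{lem:mean} below. The error
is in Section~4 of \cite{Eft} (Lemma~9). There a simple random walk from $0$ is stopped at $-1$ or
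after a fixed number of steps, and one plus its final position is claimed to have mean at most
$2.3/\pi$. By optional stopping this mean is $1$. Non-reconstruction itself is not affected
\cite{Sly09,BVVW}.
\end{remark}

\noindent
Call $(d,k)$ {\em intermediate} if $k\leq d$, $\theta<1$ and non-reconstruction holds.
Non-reconstruction implies $\theta\leq1$ by the Kesten--Stigum bound \cite{KS}, so the second
condition only excludes $d=(k-1)^2$. For fixed $\epsilon>0$ and large $d$, every $k$ with
$(1+\epsilon)d/\ln d\leq k\leq d$ gives an intermediate pair \cite{Sly09,BVVW}. Our main results
are the next three theorems.

\begin{theorem}\label{thm:test}
Let $(d,k)$ be intermediate and $\alpha=\ln m/\ln(1/\theta)$. Let $g:[0,\infty)\to[0,\infty)$ be
non-decreasing and $\ell(j)=\max\{1,\lfloor\alpha j-g(j)\rfloor\}$. Then
\[
p(\ell)=0\qquad\text{if and only if}\qquad\sum_{j\geq1}\frac{\theta^{g(j)}}{j}=\infty .
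\]
\end{theorem}

\noindent
Thus depth $\alpha j$ suffices and depth $(\alpha-\epsilon)j$ does not. More precisely, for
$\beta\geq0$, depth $\alpha j-\beta\log_{1/\theta}\ln(j+e)$ suffices exactly when $\beta\leq1$.
For $k=\lceil Cd/\ln d\rceil$ with fixed $C>1$ we have $\alpha\sim\ln\ln d/\ln d$.

\begin{theorem}\label{thm:rate}
Let $(d,k)$ be intermediate, let $J$ be the largest integer with $m^{2^J}\leq d$, and let
\[
\gamma=m^Jd^{-(1-2^{-J})}=\min_{j\in\mathbb N}\ m^jd^{-(1-2^{-j})}.
\]
If $m^{2^J}<d$, then $p(\ell)=\Theta(\gamma^\ell)$ for integers $\ell\geq1$. If $m^{2^J}=d$, then
$p(\ell)=O(\gamma^\ell)$ and $p(\ell)=\Omega(\ell^{-4}\gamma^\ell)$.
\end{theorem}

\noindent
Here $J\geq1$, as $m^2=d\theta<d$. The upper bound is attained after only $J$ steps, each of depth
$\ell$. When $m^{2^J}<d$, no amount of further work gains more than a constant factor. The number
$J$ of useful steps increases by one as $k-1$ passes each of $d^{3/4},d^{7/8},d^{15/16},\ldots$

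\begin{theorem}\label{thm:larged}
Fix $C>1$ and an integer $\ell\geq2$. For $k=\lceil Cd/\ln d\rceil$ and $d\to\infty$,
\[
p(\ell)=d^{-(\ell-1-1/C)+o(1)} .
\]
\end{theorem}

\noindent
The case $\ell=2$ shows what can be saved of the two-level approach. The best such coupling fails
with probability $d^{-(1-1/C)+o(1)}$. This does not vanish with the height, but it does vanish with
the degree, and it does so for every $C>1$.

\paragraph{Notation.} We write $\sigma,\tau$ for colourings, $\one[\cdot]$ for indicators and $x_+$
for $\max\{x,0\}$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $d$ and $k$. The
symbol $o(1)$ refers to $d\to\infty$.

\subsection{Earlier work and the connection with sampling}

The vertex-by-vertex, or {\em naive}, coupling has $E[W_j]=m^j$, see \cite[Lemma~4.2]{BVVW}. In
\cite{BVVW} it is combined with a second coupling that runs from the leaves to the root. Mossel
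and Peres \cite{MP} use a reflection coupling below the Kesten--Stigum bound to match the
{\em numbers} of leaves of each colour. We know of no earlier lower bound for local couplings of
the colourings themselves, other than the total variation distance, which tends to zero in our
regime.

For Markov chains it is well known that couplings which cannot see the future may be much worse
than maximal ones, see e.g.\ \cite{KR,CJ}. Our lower bounds share with \cite{KR} the plan of
finding a drift that every permitted coupling must obey. Our statistics are variants of the colour
counts of \cite{KS}. The series behind Theorem~\ref{thm:test} is analogous to the extinction
criterion for branching processes in a varying environment \cite{Agr,Ker}, and we borrow from that
theory the device of working with reciprocals of generating functions. Those results do not apply
here, because a coupling is free to correlate the offspring of different disagreements.

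One motivation in \cite{Eft} was to sample colourings of the random graph $G(n,d/n)$ by inserting
edges and repairing the colouring. Repairs based on the naive coupling work for
$k\geq(1+\epsilon)d$ \cite{Eft16}. Galanis and Zhang \cite{GZ} have recently reached
$k\geq d/\ln d$ for large $d$. Their repairs have radius of order $\ln n$ and their bias is removed
by weights, so they do not rely on a coupling of bounded depth.

\subsection{An outline of the argument}

Suppose that $n$ vertices of some level disagree, and that $\theta<1$. A suitable colour count $i$
levels further down has means that differ by $nm^i$ in the two processes, and fluctuations of order
$\sqrt{nd^i}$ in each. If $n\theta^i$ is large, the difference dominates and the disagreements
multiply under every coupling. If $n\theta^i$ is small and we have non-reconstruction, they can all
be removed, except on an event of probability $O(\sqrt{n\theta^i})$. That event then carries the
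whole expectation $nm^i$, which makes the next attempt harder.

For $n=m^j$ the borderline is $i=\alpha j$. Iterating the square root gives the exponents $2^{-j}$
in Theorem~\ref{thm:rate}. The main work is to make the lower bounds hold for adaptive steps of
arbitrary shape. For Theorems~\ref{thm:bounded}, \ref{thm:test} and \ref{thm:larged} we use an
exponential supermartingale. For Theorem~\ref{thm:rate} we mark a subset of the disagreements which
has the least possible mean and a small second moment.

\section{Coupling and lower bounds}

\subsection{Preliminaries}

We regard $T$ as the top of the infinite $d$-ary tree. An edge $e$ inherits its level $|e|$ and its
colour $\sigma_e$ from its {\em upper} endpoint, and it is disagreeing if that endpoint is. The
{\em boundary} of $S$ consists of the edges that leave $S$. At the end of a coupling these are the
edges of level $h$.

A step from $S$ to $S'$ {\em crosses} a boundary edge $e$ if the lower endpoint of $e$ is in $S'$.
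The {\em block} $B_e$ is then the set of vertices of $S'$ below $e$, and $\Gamma_e$ is the set of
boundary edges of $S'$ below $e$. Every $f\in\Gamma_e$ satisfies
$|e|<|f|\leq\min\{h,|e|+\ell(|e|)\}$. A uniformly random infinite downward path through $e$ meets
$\Gamma_e$ exactly once, so
\begin{equation}\label{eq:flow}
\sum_{f\in\Gamma_e}d^{|e|-|f|}=1 .
\end{equation}
{\em Within each process}, the blocks of a step are coloured independently given the history and
$S'$. We write $\Pr_a$ and $E_a$ for the broadcasting process below a vertex, or an edge, of colour
$a$.

\begin{lemma}\label{lem:mean}
If $x$ is $i$ levels below the starting vertex and $a\neq b$, then
$\Pr_a[\sigma_x=a]-\Pr_b[\sigma_x=a]=(-\lambda)^i$. Hence, in any coupling of the processes below
$n$ disagreeing vertices of one level, the expected number of disagreements $i$ levels further down
is at least $nm^i$.
\end{lemma}
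\begin{proof}
Given the colour of its parent $y$, the vertex $x$ takes colour $a$ with probability
$\lambda-\lambda\one[\sigma_y=a]$. The identity follows by induction. So each of the $nd^i$
descendants disagrees with probability at least $\lambda^i$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $B$ be a block with at most $L\leq\infty$ levels and let $K=(\sum_{0\leq i<L}\theta^{i/2})^2$.
Let $F(\sigma)=\sum_{x\in B}\varphi_x\one[\sigma_x=a]$ with real $\varphi_x$. For every colour $b$,
possibly equal to $a$,
\[
\ln E_b\big[e^{F-E_b[F]}\big]\leq K\|\varphi\|_2^2/8 .
\]
If $\|\varphi\|_\infty\sum_{0\leq i<L}m^i\leq1$, the left side is also at most
$\lambda K\|\varphi\|_2^2$.
\end{lemma}

\noindent
Let $\nu^i_a$ be the distribution of the colouring of $L_i$ under $\mu_a$, and for $i\geq1$ let
\[
\delta_i=-2\ln\sum_\sigma\sqrt{\nu^i_c(\sigma)\nu^i_q(\sigma)} .
\]
This is finite, since both processes may give a third colour to all of $L_1$. Let $P$ and $Q$ be
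product measures with $n$ factors, where each pair of factors is $(\nu_a^i,\nu_b^i)$ for some
$a\neq b$, or a projection of such a pair. Then $\sum\sqrt{PQ}\geq e^{-n\delta_i/2}$. With the
standard inequality $\|P-Q\|^2\leq1-(\sum\sqrt{PQ})^2$ for total variation, this gives
\begin{equation}\label{eq:hell}
\|P-Q\|^2\leq1-e^{-n\delta_i}\leq n\delta_i,\qquad\sum(\sqrt P-\sqrt Q)^2\leq n\delta_i .
\end{equation}

\begin{lemma}\label{lem:decay}
(a) If $(d,k)$ is intermediate, there is $A=A(d,k)\geq1$ such that $\delta_i\leq A\theta^i$ for all
$i\geq1$.
(b) In the setting of Theorem~\ref{thm:larged}, $\delta_\ell\leq d^{-(\ell-1-1/C)+o(1)}$.
\end{lemma}

\noindent
Lemma~\ref{lem:decay} comes from a version of Sly's second moment recursion \cite{Sly09,Sly11}.
Lemmas~\ref{lem:conc} and \ref{lem:decay} are proved in Section~\ref{sec:rest}.

\subsection{The coupling}\label{sec:coupling}

Consider a {\em group} of $n$ disagreeing vertices on one level, together with their subtrees of
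height $i$. Let $P$ and $Q$ be the distributions of the $nd^i$ bottom colours in the two processes.
A {\em swap} acts on a bottom colouring $\sigma$ with $P(\sigma)>0$ as follows. Extend $\sigma$ to
the subtrees at random, according to the first process conditioned on $\sigma$. For each $u$ in the
group, exchange the colours $X(u)$ and $Y(u)$ on the maximal connected set in the subtree of $u$
that contains $u$ and uses only these two colours. Return the new bottom colouring.

A single swap is the naive coupling. We use a random number of swaps.

\medskip\noindent{\bf Group rule.}
\begin{enumerate}
\item Draw $\sigma$ from $P$ and set $\tau=\sigma$. With probability $\min\{1,Q(\sigma)/P(\sigma)\}$
go to 3.
\item Apply a swap to $\tau$. For the new $\tau$, repeat 2 with probability
$\min\{1,P(\tau)/Q(\tau)\}$.
\item Give the bottom colouring $\sigma$ to $X$ and $\tau$ to $Y$. Fill in the levels in between
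according to the two conditional distributions.
\end{enumerate}

\begin{lemma}\label{lem:swap}
The group rule terminates almost surely, and $\tau$ has distribution $Q$. Moreover,
$\Pr[\sigma\neq\tau]=\|P-Q\|$, and the expected Hamming distance between $\sigma$ and $\tau$ is
exactly $nm^i$.
\end{lemma}

\noindent
This is an explicit form of the classical fact that optimal transport for a metric cost need not
move the common mass \cite{Vil}. For the proof see Section~\ref{sec:rest}.

A {\em schedule} is a sequence of levels $h_0<\cdots<h_N$ with $h_t-h_{t-1}\leq\ell(h_{t-1})$. Its
{\em value} is $\sum_tv(h_{t-1},h_t)$, where
\begin{equation}\label{eq:v}
v(j,j')=m^{-j}\theta^{-(j'-j)}=d^{j'-j}m^{j-2j'} .
\end{equation}
Let $V_h(\ell)$ be the largest value of a schedule from $0$ to $h$.

Given a schedule from $0$ to $h$, step $t$ of our coupling colours the levels
$h_{t-1}+1,\ldots,h_t$. It partitions the disagreeing vertices of level $h_{t-1}$ into groups and
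applies the group rule to each group. Below each agreeing vertex it colours the two trees
identically. All these choices are independent. This is an $\ell$-local coupling, and suitable
partitions give the following bounds.

\begin{proposition}\label{prop:upper}
(a) For all integers $\ell\geq1$ and $j\geq0$ we have
$p(\ell)\leq m^{j\ell}(\delta_\ell/m^{2\ell})^{1-2^{-j}}$.

\noindent
(b) If $(d,k)$ is intermediate, then $p_h(\ell)=O(V_h(\ell)^{-1/2})$ for every function $\ell$ and
every $h\geq1$.
\end{proposition}

\subsection{The lower bounds}

\begin{proposition}\label{prop:lowerV}
Let $\ell$ be any function, $L=\sup_j\ell(j)$, and let $K$ be as in Lemma~\ref{lem:conc}. If
$K<\infty$, that is, if $\ell$ is bounded or $\theta<1$, then
\[
p_h(\ell)\geq\frac1{2+2KV_h(\ell)} .
\]
\end{proposition}

\begin{proposition}\label{prop:lowerd}
In the setting of Theorem~\ref{thm:larged}, for sufficiently large $d$,
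$p(\ell)\geq1-\exp(-e^{m-6}d^{1-\ell})$.
\end{proposition}

\begin{proposition}\label{prop:lowerrate}
In the setting of Theorem~\ref{thm:rate}, let $H=1$ if $m^{2^J}<d$ and $H=\ell$ otherwise. Then
$p(\ell)=\Omega(H^{-4}\gamma^\ell)$.
\end{proposition}

\noindent
The four propositions are proved in Sections~\ref{sec:upper}--\ref{sec:marks}. We first derive the
theorems from them.

\medskip
\begin{proofof}{Theorem~\ref{thm:bounded}}
The naive coupling is $1$-local. Its disagreements form a Galton--Watson process with offspring
distribution $\mathrm{Bin}(d,\lambda)$, which dies out if $k\geq d+1$. If $k\leq d$, then $m>1$ and
$V_h(\ell)\leq\max\{1,\theta^{-\ell}\}\sum_{j\geq0}m^{-j}$ for all $h$. So $p(\ell)>0$ by
Proposition~\ref{prop:lowerV}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:test}}
By Propositions~\ref{prop:upper}(b) and \ref{prop:lowerV}, $p(\ell)=0$ if and only if
$\sup_hV_h(\ell)=\infty$. Note that $v(j,j+i)=\theta^{\alpha j-i}$. Since $g$ is monotone, for any
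$z>1$ the series in the theorem converges if and only if $\sum_t\theta^{g(z^t)}$ does.

Assume that the series diverges. Take $h_0=0$ and $h_{t+1}=h_t+\ell(h_t)$. Then
$h_t+1\leq(2+\alpha)^t$ and
$v(h_t,h_{t+1})\geq\theta^{1+g(h_t)}\geq\theta^{1+g((2+\alpha)^t)}$. So the values are unbounded.

Assume that the series converges, and take any schedule. Call its move from $j$ to $j+i$
{\em short} if $i\leq\max\{1,\alpha j/2\}$. A short move contributes at most
$\theta^{\alpha j/2-1}$, which is summable over $j$. Any other move has $j\geq1$ and
$\alpha j/2<i\leq\alpha j-g(j)$, so it contributes at most $\theta^{g(j)}$. The $t$-th such move
starts at a level $j\geq(1+\alpha/2)^{t-1}$. So the values are bounded.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:rate}}
The ratio of the $j$-th term in the minimum to the previous one is $m/d^{2^{-j}}$, so the minimum is
attained at $J$. Since $\theta/m^2=1/d$, Proposition~\ref{prop:upper}(a) with $j=J$ and
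Lemma~\ref{lem:decay}(a) give $p(\ell)\leq A\gamma^\ell$. The lower bound is
Proposition~\ref{prop:lowerrate}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:larged}}
Here $m=d^{o(1)}$ and $e^m=d^{1/C+o(1)}$. The lower bound follows from
Proposition~\ref{prop:lowerd}. For each fixed $j$, Proposition~\ref{prop:upper}(a) and
Lemma~\ref{lem:decay}(b) give $p(\ell)\leq d^{-(\ell-1-1/C)(1-2^{-j})+o(1)}$. As $j$ is arbitrary,
the upper bound follows.
\end{proofof}

\section{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

\subsection{Part (a)}

Take $h_t=t\ell$, and in each step put all the disagreeing vertices in one group. Let
$\pi_t=\Pr[W_{t\ell}>0]$. By Lemma~\ref{lem:swap}, $E[W_{t\ell}]=m^{t\ell}$. The same lemma,
(\ref{eq:hell}) and the Cauchy--Schwarz inequality give
\[
\pi_t\leq E\Big[\sqrt{\delta_\ell W_{(t-1)\ell}}\Big]\leq\sqrt{\delta_\ell\,m^{(t-1)\ell}\,\pi_{t-1}} .
\]
Since $\pi_0=1$, induction yields $\pi_j\leq m^{j\ell}(\delta_\ell/m^{2\ell})^{1-2^{-j}}$. Finally,
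$p(\ell)\leq p_{j\ell}(\ell)\leq\pi_j$.

\subsection{Part (b)}

For $V>0$ let $G_V(z)=1-e^{-z/V}$. This is concave and increasing in $z$, and decreasing in $V$.

\begin{lemma}\label{lem:G}
Let $z,V>0$, $0<\pi\leq1$ and $V'=V+z(1/\pi-1)/2$. Then $\pi G_V(z/\pi)\leq G_{V'}(z)$.
\end{lemma}
\begin{proof}
The function $\omega(x)=1/(1-e^{-x})-1/x$ has $\omega(0+)=1/2$, and it is increasing because
$\omega'(x)=x^{-2}-(2\sinh(x/2))^{-2}>0$. Therefore
\[
\frac1{\pi G_V(z/\pi)}=\frac Vz+\frac1\pi\,\omega\Big(\frac z{\pi V}\Big)
\geq\frac Vz+\frac12\Big(\frac1\pi-1\Big)+\omega\Big(\frac z{V'}\Big)=\frac1{G_{V'}(z)} .
\]
\end{proof}

Take a schedule $0=h_0<\cdots<h_N=h$ of value $V_h(\ell)$, and let $Z_t=m^{-h_t}W_{h_t}$. Consider
step $t$. Write $i=h_t-h_{t-1}$, $v=v(h_{t-1},h_t)$ and $n_0=\lceil\theta^{-i}\rceil$. If
$W_{h_{t-1}}\geq n_0$, we split the disagreeing vertices into groups with sizes in $[n_0,2n_0)$.
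Otherwise we use a single group. With $\kappa=e^{-4A}/(4A)$ we claim that, for all $V>0$,
\begin{equation}\label{eq:super}
E\Big[\sqrt{G_V(Z_t)}\ \Big|\ \text{history before step }t\Big]\leq\sqrt{G_{V+\kappa v}(Z_{t-1})} .
\end{equation}

This is trivial if $Z_{t-1}=0$. Otherwise consider a group of size $n$. Let $z=nm^{-h_{t-1}}$, so
that $z/v=n\theta^i<4$. Let $\xi$ be the contribution of the descendants of the group to $Z_t$. By
Lemma~\ref{lem:swap}, (\ref{eq:hell}) and Lemma~\ref{lem:decay}(a), we have $E[\xi]=z$ and
$\Pr[\xi>0]\leq\pi$, where
\[
\pi^2=1-e^{-Az/v}\leq\min\{Az/v,\ 1-e^{-4A}\} .
\]
By Jensen's inequality, $E[\phi(\xi)]\leq\pi\phi(z/\pi)$ for every concave $\phi$ with $\phi(0)=0$.

Suppose that $W_{h_{t-1}}\geq n_0$. Each group has $z\geq v$ and
$1/\pi-1\geq(1-\pi^2)/2\geq e^{-4A}/2$. So Lemma~\ref{lem:G} gives
$E[e^{-\xi/V}]\geq e^{-z/(V+\kappa v)}$. Multiplying over the independent groups, we get
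$E[G_V(Z_t)]\leq G_{V+\kappa v}(Z_{t-1})$, and (\ref{eq:super}) follows from Jensen's inequality.

Suppose that $W_{h_{t-1}}<n_0$. Then $Z_t=\xi$ and $Z_{t-1}=z$, and
\[
E\Big[\sqrt{G_V(\xi)}\Big]\leq\pi\sqrt{G_V(z/\pi)}\leq\sqrt{\pi^2G_V(z/\pi^2)} .
\]
We have $z(\pi^{-2}-1)/2\geq e^{-4A}v/(2A)\geq\kappa v$. So Lemma~\ref{lem:G}, with $\pi^2$ in place
of $\pi$, gives (\ref{eq:super}).

Iterating (\ref{eq:super}) from $Z_0=1$, we obtain
\[
\Pr[W_h>0]=\lim_{V\downarrow0}E\Big[\sqrt{G_V(Z_N)}\Big]\leq\sqrt{G_{\kappa V_h(\ell)}(1)}
\leq(\kappa V_h(\ell))^{-1/2} .
\]

\section{Proof of Propositions~\ref{prop:lowerV} and \ref{prop:lowerd}}

The next lemma reduces a lower bound for all local couplings to a computation on one block, in which
no coupling appears.

\begin{lemma}\label{lem:potential}
Let $s_0,\ldots,s_h\geq0$. Suppose that for every edge $e$, every block $B_e$ that an $\ell$-local
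coupling may use, and all colours $a\neq b$, there is a function $F$ of the colouring of $B_e$ with
\begin{align}
F(\sigma)-F(\tau)&\leq\sum_{f\in\Gamma_e}s_{|f|}\one[\sigma_f\neq\tau_f]
\qquad\text{for all }\sigma,\tau,\label{eq:lip}\\
E_a[e^{-2F}]\,E_b[e^{2F}]&\leq e^{-2s_{|e|}} .\label{eq:laplace}
\end{align}
Then $p_h(\ell)\geq1-e^{-ds_0}$.
\end{lemma}
\begin{proof}
Take an $\ell$-local coupling. Let $\Phi$ be the sum of $s_{|e|}$ over the disagreeing boundary edges
before some step, and let $\Phi'$ be the same sum after it. Condition on the history and on $S'$. Let
$\mathcal E$ be the set of disagreeing edges that are crossed. For $e\in\mathcal E$ let $F_e$ be the
function for the colours $a=X(e)$ and $b=Y(e)$. By (\ref{eq:lip}),
\[
\Phi'-\Phi\geq\sum_{e\in\mathcal E}\big(F_e(X)-F_e(Y)-s_{|e|}\big).
\]
The Cauchy--Schwarz inequality separates the two processes, and within each process the blocks are
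independent. So, by (\ref{eq:laplace}),
\[
E\big[e^{-(\Phi'-\Phi)}\big]\leq\prod_{e\in\mathcal E}e^{s_{|e|}}
\Big(E\big[e^{-2F_e(X)}\big]\,E\big[e^{2F_e(Y)}\big]\Big)^{1/2}\leq1 .
\]
Thus $e^{-\Phi}$ is a supermartingale, and there are at most $|T|$ steps. Initially $\Phi=ds_0$, and
at the end $\Phi=ds_hW_h$. Hence $\Pr[W_h=0]\leq e^{-ds_0}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lowerV}}

Let $U_j$ be the largest value of a schedule from $j$ to $h$, so that $U_h=0$ and $U_0=V_h(\ell)$.
Put
\[
t_j=\frac1{1+2KU_j},\qquad s_j=\frac{t_jm^{-j}}d .
\]
Fix an edge $e$ of level $j$, a block $B_e$ and colours $a\neq b$. For $f\in\Gamma_e$ let
$v_f=v(j,|f|)$ and $\rho_f=1/(1/t_{|f|}+Kv_f)$. Define
\[
F(\sigma)=\frac1d\sum_{f\in\Gamma_e}(-1)^{|f|-j}\rho_f\,m^{-|f|}\,\one[\sigma_f=a] .
\]
Since $\rho_f\leq t_{|f|}$, condition (\ref{eq:lip}) holds. At most $d$ edges share an upper endpoint,
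so $F$ has the form in Lemma~\ref{lem:conc} with $\|\varphi\|_2^2\leq d^{-1}\sum_f\rho_f^2m^{-2|f|}$.
By Lemmas~\ref{lem:mean} and \ref{lem:conc} and by (\ref{eq:v}),
\begin{align*}
-\tfrac12\ln\big(E_a[e^{-2F}]E_b[e^{2F}]\big)&\geq E_a[F]-E_b[F]-\tfrac12K\|\varphi\|_2^2\\
&\geq\frac{m^{-j}}d\sum_{f\in\Gamma_e}d^{j-|f|}\Big(\rho_f-\tfrac12Kv_f\rho_f^2\Big).
\end{align*}
For $x,y>0$ we have $(x+y/2)(x+2y)\geq(x+y)^2$. With $x=1/t_{|f|}$ and $y=Kv_f$ this gives
\[
\rho_f-\tfrac12Kv_f\rho_f^2=\frac{x+y/2}{(x+y)^2}\geq\frac1{1+2K(U_{|f|}+v_f)}\geq t_j ,
\]
because $U_j\geq v_f+U_{|f|}$. Now (\ref{eq:flow}) yields (\ref{eq:laplace}). By
Lemma~\ref{lem:potential}, $p_h(\ell)\geq1-e^{-t_0}\geq t_0/(1+t_0)$, which is the stated bound.

\subsection{Proof of Proposition~\ref{prop:lowerd}}

For large $d$, a better statistic than the colour count is the number of vertices whose children
{\em miss} a given colour. We apply Lemma~\ref{lem:potential} with all $s_j$ equal to
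$s=e^{m-6}d^{-\ell}$. Since $sd\leq d^{1/C-1+o(1)}$, $m=d^{o(1)}$ and $m\to\infty$, for large $d$ we
have
\begin{equation}\label{eq:larged}
m\geq8,\qquad2sd\sum_{0\leq i<\ell}m^i\leq1,\qquad\lambda K\leq\lambda\ell^2\leq e^{4-m},
\end{equation}
where $K$ is defined with $L=\ell$.

Fix $e$, $B_e$ and $a\neq b$. For $x\in B_e$ let $i(x)=|x|-|e|\in\{1,\ldots,\ell\}$, and let $n_x$ be
the number of edges of $\Gamma_e$ that leave $x$. Let $B'=\{x\in B_e:i(x)\leq\ell-1\}$. Call $x$
{\em full} if $i(x)=\ell-1$ and $n_x<4d/m$. For full $x$, let $I_x$ indicate that no child of $x$ in
$B_e$ has colour $a$. Define
\[
F=s\sum_{x\in B'\text{ not full}}(-1)^{i(x)}n_x\one[\sigma_x=a]
\;+\;(-1)^{\ell-1}sd\sum_{x\text{ full}}I_x .
\]
If $I_x$ differs in two colourings, then they differ at a child of $x$ in $B_e$, and $d$ edges of
$\Gamma_e$ leave this child. So (\ref{eq:lip}) holds.

Given the colouring of $B'$, the variables $I_x$ are independent. If $\sigma_x=a$, then $I_x=1$.
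Otherwise $I_x=1$ with probability $\pi_x=(1-\lambda)^{d-n_x}\leq e^{4-m}$. So the conditional
expectation of $F$ is
\[
\bar F=\text{constant}+s\sum_{x\in B'}(-1)^{i(x)}w_x\one[\sigma_x=a],
\]
where $w_x=d(1-\pi_x)$ for full $x$ and $w_x=n_x$ otherwise.

Let $n'_x=d$ if $i(x)=\ell-1$, and $n'_x=n_x$ if $i(x)<\ell-1$. Applying (\ref{eq:flow}) to the block
$B'$ gives $\sum_{x\in B'}n'_xd^{-i(x)}=1$, and hence $\sum_xn'_x\leq d^{\ell-1}$. We have
$w_x\leq n'_x\leq d$. We also have $w_xm^{i(x)}\geq4n'_x$. For a non-full $x$ with $i(x)=\ell-1$ this
follows from $n_x\geq4d/m$, and in the other cases it follows from $m\geq8$. By Lemma~\ref{lem:mean},
\[
E_a[F]-E_b[F]=s\sum_{x\in B'}w_x\lambda^{i(x)}\geq4s .
\]

An indicator $I$ with mean $\pi$ satisfies
\begin{equation}\label{eq:bern}
\ln E[e^{t(I-\pi)}]\leq\pi(e^t-1-t)\leq\pi t^2\qquad\text{for }|t|\leq1 .
\end{equation}
There are at most $d^{\ell-2}$ full vertices, and $\sum_xw_x^2\leq d^\ell$. We use (\ref{eq:bern}) for
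$F-\bar F$, conditional on the colouring of $B'$, and then the second bound of Lemma~\ref{lem:conc} for
$\bar F$. By (\ref{eq:larged}), under both $E_a$ and $E_b$,
\[
\ln E\big[e^{\pm2(F-E[F])}\big]\leq4s^2d^\ell e^{4-m}+4\lambda Ks^2d^\ell\leq8e^{-2}s\leq2s .
\]
So the left side of (\ref{eq:laplace}) is at most $e^{-8s+4s}$. Lemma~\ref{lem:potential} gives
$p_h(\ell)\geq1-e^{-ds}$ for every $h$, as required.

\section{Proof of Proposition~\ref{prop:lowerrate}}\label{sec:marks}

The second moment of $W_h$ is of no use, since a coupling may create a huge number of disagreements on
a rare event. We keep only as many disagreements as Lemma~\ref{lem:mean} guarantees. The following
lemma does this for one step.

\begin{lemma}\label{lem:thin}
Let $(d,k)$ be intermediate. Consider a step of a local coupling, conditional on the history and on
$S'$. Let $\mathcal E$ be a set of $n$ disagreeing edges of level $j$ that are crossed, and let $\Gamma$
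be the set of edges of level $j+i$ in $\bigcup_{e\in\mathcal E}\Gamma_e$. There is an integer $N\geq0$,
determined by the outcome of the step and an independent coin, which is at most the number of
disagreeing edges in $\Gamma$ and satisfies
\[
E[N]=|\Gamma|\lambda^i,\qquad\mathrm{Var}[N]=O\big(nd^i\min\{1,\sqrt{n\theta^i}\}\big).
\]
\end{lemma}

\noindent
The proof is in Section~\ref{sec:thin}.

Fix an $\ell$-local coupling on the tree of height $h$. We {\em mark} some disagreeing edges, beginning
with the $d$ edges at the root. In every step, and for every pair of levels
$j<j'\leq\min\{h,j+\ell\}$, we apply Lemma~\ref{lem:thin} with $i=j'-j$ to the marked edges of level $j$
that are crossed. We then mark $N$ disagreeing edges of the corresponding set $\Gamma$. Different pairs
have disjoint sets $\Gamma$. The coins are added to the history, which does not affect the distribution
of later steps.

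Let $Z_j$ be $m^{-j}$ times the number of edges of level $j$ that are ever marked, and let
$\beta_j=E[Z_j^2]$. In particular $Z_0=d$, and $Z_h>0$ implies $W_h>0$.

\paragraph{A recursion for the second moments.}
For step $t$ and a pair $(j,j')$, let $y_t(j)=nm^{-j}$ and write
$m^{-j'}N=r_t(j,j')+\xi_t(j,j')$, where $r_t(j,j')\geq0$ is the conditional mean. By
Lemma~\ref{lem:thin} and (\ref{eq:flow}), $\sum_{j'}r_t(j,j')=y_t(j)$. Every marked edge of level $j<h$
is eventually crossed, so $\sum_ty_t(j)=Z_j$ for $j<h$. Let $\Xi(j,j')=\sum_t\xi_t(j,j')$. For
$s\leq h$ we obtain
\[
\sum_{j'=1}^sZ_{j'}=\sum_{j<j'\leq s}\Big(\sum_tr_t(j,j')+\Xi(j,j')\Big)
\leq\sum_{j=0}^{s-1}Z_j+\sum_{j<j'\leq s}\Xi(j,j'),
\]
with equality when $s=h$. Here and below, sums over pairs are restricted to $j'\leq j+\ell$. That is,
\begin{equation}\label{eq:conserve}
0\leq Z_s\leq d+\sum_{j<j'\leq s}\Xi(j,j'),
\end{equation}
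with equality on the right when $s=h$. Each $\Xi(j,j')$ is a sum of martingale differences. Hence
$E[Z_s]\leq d$ and $E[Z_h]=d$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:PZ}
\Pr[W_h>0]\geq d^2/\beta_h .
\end{equation}

Write $v=v(j,j')$ and $y=y_t(j)$. By (\ref{eq:v}) we have $nd^im^{-2j'}=yv$ and $n\theta^i=y/v$. So the
conditional variance of $\xi_t(j,j')$ is $O(y\min\{v,\sqrt{vy}\})$. We sum over $t$, using
$\sum_ty_t(j)=Z_j$, $\sum_ty_t(j)^{3/2}\leq Z_j^{3/2}$ and $E[Z_j^{3/2}]\leq\sqrt{d\beta_j}$. This gives
$E[\Xi(j,j')^2]=O(\min\{v,\sqrt{v\beta_j}\})$. From (\ref{eq:conserve}) and the triangle inequality in
$L^2$,
\begin{equation}\label{eq:rec}
\sqrt{\beta_s}\leq d+O(1)\sum_{j<j'\leq s}\min\Big\{v(j,j')^{1/2},\ \big(v(j,j')\beta_j\big)^{1/4}\Big\}.
\end{equation}

\paragraph{Solving the recursion.}
For $s\geq0$ let
\[
\psi(s)=\sum_{x=1}^s2^{-\lceil x/\ell\rceil},\qquad R(s)=m^{-s}d^{\psi(s)} .
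\]
Then $R(0)=1$, $R(J\ell)=\gamma^{-\ell}$ and $v(j,j')R(j)=m^{-2j'}d^{j'-j+\psi(j)}$. Fix $j'\geq1$. The
smallest permitted $j$ is $(j'-\ell)_+$. For this $j$ we have $j'-j+\psi(j)=2\psi(j')$, that is,
$v(j,j')R(j)=R(j')^2$. Each increment of $j$ divides $v(j,j')R(j)$ by at least $\sqrt d$. Therefore
\begin{equation}\label{eq:sum1}
\sum_{j=(j'-\ell)_+}^{j'-1}\big(v(j,j')R(j)\big)^{1/4}=O\big(\sqrt{R(j')}\big).
\end{equation}
Next, $R(s)/R(s-1)=d^{2^{-\lceil s/\ell\rceil}}/m$. This ratio is at least $m>1$ for $s\leq(J-1)\ell$.
For the next $\ell$ values of $s$ it equals $d^{2^{-J}}/m\geq1$, with equality only if $m^{2^J}=d$. For
$s>J\ell$ it is at most $d^{2^{-J-1}}/m<1$. So for all $s$,
\begin{equation}\label{eq:sum2}
\sum_{j'\leq s}\sqrt{R(j')}=O\Big(H\sqrt{R(\min\{s,J\ell\})}\Big).
\end{equation}

Let $\Lambda\geq1$ be the maximum of $\beta_s/R(s)$ over $0\leq s\leq\min\{h,J\ell\}$. For these $s$ we
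have $R(s)\geq1$, and (\ref{eq:rec})--(\ref{eq:sum2}) give
$\sqrt{\beta_s}=O(H\Lambda^{1/4}\sqrt{R(s)})$. Taking the maximising $s$, we get $\Lambda^{1/4}=O(H)$.

Now use (\ref{eq:rec}) with $s=h$. By (\ref{eq:sum1}) and (\ref{eq:sum2}), the pairs with $j\leq J\ell$
contribute $O(H\Lambda^{1/4}\gamma^{-\ell/2})=O(H^2\gamma^{-\ell/2})$. The other pairs contribute at most
a constant times
\[
\sum_{j>J\ell}\ \sum_{i=1}^\ell m^{-j/2}\theta^{-i/2}=O\big((m^J\theta)^{-\ell/2}\big)=O(\gamma^{-\ell/2}).
\]
The last step uses $\theta=m^2/d>d^{-(1-2^{-J})}$, which holds because $m^{2^{J+1}}>d$. Hence
$\beta_h=O(H^4\gamma^{-\ell})$, uniformly in $h$ and in the coupling. Together with (\ref{eq:PZ}), this
proves the proposition.

\subsection{Proof of Lemma~\ref{lem:thin}}\label{sec:thin}

If $\Gamma$ is empty, take $N=0$. Otherwise let $\Sigma=nd^i\geq|\Gamma|$ and $M=|\Gamma|\lambda^i$, and
define
\[
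F(\sigma)=(-1)^i\sum_{e\in\mathcal E}\ \sum_{f\in\Gamma\cap\Gamma_e}\one[\sigma_f=X(e)]-F_0 ,
\]
where the constant $F_0$ makes $E[F(Y)]=0$. By Lemma~\ref{lem:mean}, $E[F(X)]=M$. By Lemma~\ref{lem:conc}
with $L=\infty$ and the independence of the blocks, in each process
$\ln E[e^{t(F-E[F])}]\leq Kd\Sigma t^2/8$ for all real $t$. So $F(X)$ and $F(Y)$ have variance $O(\Sigma)$
and fourth central moment $O(\Sigma^2)$.

The integer $D=|F(X)-F(Y)|$ is at most the number of disagreeing edges in $\Gamma$, and $E[D]\geq M$. Let
$t^*\geq1$ be the least integer with $E[\min\{D,t^*\}]\geq M$. Let $N$ be $\min\{D,t^*\}$ or
$\min\{D,t^*-1\}$, according to an independent coin whose bias makes $E[N]=M$. As $N\leq D$,
\[
\mathrm{Var}[N]\leq E[D^2]-M^2=\mathrm{Var}[F(X)-F(Y)]=O(\Sigma).
\]
This proves the lemma when $n\theta^i\geq1$.

Assume that $n\theta^i<1$. Then $M^2\leq\Sigma^2\lambda^{2i}=\Sigma n\theta^i\leq\Sigma$, so $E[F(X)^4]$
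and $E[F(Y)^4]$ are $O(\Sigma^2)$. Let $P$ and $Q$ be the distributions, in the two processes, of the
colours on which $F$ depends. These colours all lie on level $j+i$, and (\ref{eq:hell}) applies with one
factor for each $e\in\mathcal E$.

For an integer $t\geq1$, let $F_t$ be $F$ truncated to the interval $[-t/2,t/2]$. Then
$\min\{D,t\}\geq F_t(X)-F_t(Y)$. For $t<t^*$ we have $\min\{N,t\}=\min\{D,t\}$, and so
\[
E[(N-t)_+]=M-E[\min\{D,t\}]\leq\sum(P-Q)(F-F_t)\leq\sum|P-Q|\,(|F|-t/2)_+ .
\]
For $t\geq t^*$ we have $E[(N-t)_+]=0$, so the final bound holds as well. Now
$N^2\leq2N+2\sum_{t\geq1}(N-t)_+$ and $\sum_{t\geq1}(|F|-t/2)_+\leq F^2$. By the Cauchy--Schwarz
inequality,
\[
E[N^2]\leq2M+2\sum|P-Q|F^2
\leq2M+2\Big(\sum(\sqrt P-\sqrt Q)^2\Big)^{1/2}\Big(2\sum(P+Q)F^4\Big)^{1/2}.
\]
The last term is $O(\Sigma\sqrt{n\theta^i})$ by (\ref{eq:hell}) and Lemma~\ref{lem:decay}(a). Also
$M\leq\Sigma\lambda^i\leq\Sigma\sqrt{n\theta^i}$. This completes the proof.

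\section{The remaining proofs}\label{sec:rest}

\subsection{Proof of Lemma~\ref{lem:conc}}

For $y\in B$ with parent $y'$, let $\zeta_y=\one[\sigma_y=a]-\lambda+\lambda\one[\sigma_{y'}=a]$. Expose
the vertices of $B$ one at a time, parents before children. Given the past, $\zeta_y$ is a centred
indicator of an event of probability at most $\lambda$. Solving for the indicators gives
\[
F-E_b[F]=\sum_{y\in B}\hat\varphi_y\zeta_y,\qquad
\hat\varphi=\sum_{0\leq i<L}(-\lambda)^i\mathcal S^i\varphi ,
\]
where $(\mathcal S\varphi)_y$ is the sum of $\varphi$ over the children of $y$ in $B$. We have
$\|\mathcal S\varphi\|_2\leq\sqrt d\|\varphi\|_2$ and $\|\mathcal S\varphi\|_\infty\leq d\|\varphi\|_\infty$.
Hence $\|\hat\varphi\|_2^2\leq K\|\varphi\|_2^2$ and
$\|\hat\varphi\|_\infty\leq\|\varphi\|_\infty\sum_{i<L}m^i$. The first bound follows by applying
Hoeffding's lemma to each $\zeta_y$ in turn. The second follows in the same way from (\ref{eq:bern}).

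\subsection{Proof of Lemma~\ref{lem:decay}}

Let $\bar\nu^i=\frac1k\sum_a\nu_a^i$ and $\rho_a=\nu_a^i/\bar\nu^i$. Let $\chi_i$ be the variance of
$\rho_a$ under $\bar\nu^i$, which does not depend on $a$. Since $(\sqrt\rho-1)^2\leq(\rho-1)^2$, we have
\[
1-e^{-\delta_i/2}=\tfrac12\sum\Big(\sqrt{\nu_c^i}-\sqrt{\nu_q^i}\Big)^2\leq2\chi_i .
\]
So $\delta_i\leq8\chi_i$ whenever $\chi_i\leq1/4$. We first show that
\begin{equation}\label{eq:chi}
\chi_{i+1}\leq x(1+3\sqrt x)\qquad\text{if }x:=\theta\chi_i\leq1 .
\end{equation}

View a colouring of $L_{i+1}$ as $d$ colourings $\sigma^1,\ldots,\sigma^d$ of $L_i$. In this paragraph,
expectations are under $(\bar\nu^i)^{\otimes d}$. As $\sum_a\rho_a=k$, the density of $\nu_a^{i+1}$ with
respect to this measure is
\[
R_a=\prod_{t=1}^d\Big(1-\lambda\big(\rho_a(\sigma^t)-1\big)\Big).
\]
By symmetry, the covariance of $\rho_a$ and $\rho_b$ is $-\lambda\chi_i$ for $a\neq b$. So $E[R_a]=1$,
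$E[R_a^2]=(1+x/d)^d$ and $E[R_aR_b]=(1-\lambda x/d)^d$. Let $\bar R=\frac1k\sum_aR_a$ and
$\Delta=\frac1k\sum_a(R_a-\bar R)^2$. Then $\chi_{i+1}=E[\Delta/\bar R]$, with $0/0=0$, and
\begin{align*}
E[\Delta]&\leq(1+x/d)^d-1\leq x+x^2,\\
E[(\bar R-1)^2]&=\frac1k\sum_{t\geq2}\binom dt\Big(\frac xd\Big)^t\big(1+(k-1)(-\lambda)^t\big)
\leq\frac{1+\lambda}k(e^x-1-x)\leq\lambda x^2 .
\end{align*}
Since all $R_a\geq0$, we have $\Delta\leq(k-1)\bar R^2$. Therefore
\[
\Delta/\bar R=\Delta+(1-\bar R)\Delta/\bar R\leq\Delta+|1-\bar R|\sqrt{(k-1)\Delta} .
\]
The Cauchy--Schwarz inequality now gives $\chi_{i+1}\leq x+x^2+x\sqrt{2x}$, which implies (\ref{eq:chi}).

(a) As $0\leq\rho_a\leq k$, we have $\chi_i\leq2k\|\mu_c-\mu_q\|_{L_i}\to0$. Since $\theta<1$,
(\ref{eq:chi}) shows that $\chi_i$ eventually decays geometrically. So $\prod_i(1+3\sqrt{\theta\chi_i})$
converges, and a second use of (\ref{eq:chi}) gives $\chi_i=O(\theta^i)$. Every $\delta_i$ is finite, so
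$\delta_i=O(\theta^i)$ for all $i\geq1$.

(b) Let $U$ be the number of colours missing from $L_1$. For $i=1$ we have $\rho_c=k/U$ on the support of
$\nu_c^1$, so $1+\chi_1=E_c[k/U]$. Under $\mu_c$, the variable $U-1$ is a sum of $k-1$ negatively
correlated indicators. Its mean is $u=(k-1)(1-\lambda)^d$ and its variance is at most $u$. Chebyshev's
inequality gives $\Pr_c[U-1\leq u/2]\leq4/u$. Hence $\chi_1\leq6k/u=d^{1/C+o(1)}$. Since
$\theta=d^{-1+o(1)}$ and $C>1$, for large $d$ we have $\theta\chi_1\leq1$ and $4\theta\leq1$. Induction
with (\ref{eq:chi}) gives $\chi_\ell\leq(4\theta)^{\ell-1}\chi_1\leq d^{-(\ell-1-1/C)+o(1)}$. This tends
to zero, so the same bound holds for $\delta_\ell$.

\subsection{Proof of Lemma~\ref{lem:swap}}

Let $\Pi$ be the transition kernel of a swap. The exchange of colours is a bijection from the proper
colourings of the subtree of $u$ with root colour $X(u)$ to those with root colour $Y(u)$. So $P\Pi=Q$.
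Under the first process, a bottom vertex is recoloured exactly when the path to it from $u$ alternates
between $X(u)$ and $Y(u)$, which has probability $\lambda^i$. So a swap applied to a sample from $P$
changes $nm^i$ colours in expectation.

Let $O_t(\eta)$ be the expected number of swaps, among the first $t$, that are applied to the bottom
colouring $\eta$. Then $O_0=0$ and, pointwise,
\[
O_{t+1}=(P-Q)_++(O_t\Pi)\cdot\min\{1,P/Q\} .
\]
If $O_t\leq P$, then $O_t\Pi\leq Q$, and so $O_{t+1}\leq(P-Q)_++\min\{P,Q\}=P$. Hence $O_t\leq P$ for all
$t$. In particular the expected number of swaps is at most $1$, and the rule terminates almost surely.

The probability of stopping at $\eta$ after at least one swap is at most
$Q(\eta)(1-P(\eta)/Q(\eta))_+=(Q-P)_+(\eta)$. Summed over $\eta$, both this probability and its bound give
$\|P-Q\|$, so equality holds for every $\eta$. The probability of stopping at $\eta$ without a swap is
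$\min\{P,Q\}(\eta)$. Thus $\tau$ has distribution $Q$. We have $\Pr[\sigma\neq\tau]\leq\|P-Q\|$, and the
reverse inequality holds for any coupling. Finally, by the triangle inequality and $O_t\leq P$, the
expected distance between $\sigma$ and $\tau$ is at most $nm^i$. By Lemma~\ref{lem:mean} it is also at
least $nm^i$.

\begin{thebibliography}{99}

\bibitem{Agr} A.~Agresti. On the extinction times of varying and random environment branching processes.
{\em J. Appl. Probab.} 12, 1975.

\bibitem{BVVW} N.~Bhatnagar, J.~Vera, E.~Vigoda and D.~Weitz. Reconstruction for colorings on trees.
{\em SIAM J. Discrete Math.} 25(2):809--826, 2011. arXiv:0711.3664.

\bibitem{CJ} S.~B.~Connor and S.~D.~Jacka. Optimal co-adapted coupling for the symmetric random walk on
the hypercube. arXiv:0801.1220, 2008.

\bibitem{Eft} C.~Efthymiou. Broadcasting colourings on trees. A combinatorial view. arXiv:1206.3538, 2012.

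\bibitem{Eft16} C.~Efthymiou. A simple algorithm for sampling colorings of $G(n,d/n)$ up to the Gibbs
uniqueness threshold. {\em SIAM J. Comput.} 45, 2016.

\bibitem{GZ} A.~Galanis and X.~Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction.
arXiv:2611.40185, 2026.

\bibitem{Ker} G.~Kersting. A unifying approach to branching processes in varying environment.
arXiv:1703.01960, 2017.

\bibitem{KS} H.~Kesten and B.~P.~Stigum. Additional limit theorems for indecomposable multidimensional
Galton--Watson processes. {\em Ann. Math. Statist.} 37, 1966.

\bibitem{KR} V.~S.~A.~Kumar and H.~Ramesh. Coupling vs.\ conductance for the Jerrum--Sinclair chain.
{\em Random Structures Algorithms} 18, 2001.

\bibitem{MP} E.~Mossel and Y.~Peres. Information flow on trees. {\em Ann. Appl. Probab.} 13, 2003.

\bibitem{Sem} G.~Semerjian. On the freezing of variables in random constraint satisfaction problems.
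{\em J. Stat. Phys.} 130, 2008.

\bibitem{Sly09} A.~Sly. Reconstruction of random colourings. {\em Comm. Math. Phys.} 288, 2009.
arXiv:0802.3487.

\bibitem{Sly11} A.~Sly. Reconstruction for the Potts model. {\em Ann. Probab.} 39, 2011.

\bibitem{Vil} C.~Villani. {\em Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
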